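# When Selection Hides from Intervention: What Invariance Certifies without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

When subjects are selected before an experiment, their exogenous noises can become dependent, and an intervention can alter the conditionals of variables it never touched. We ask what follows when no such alteration is seen. Hidden confounding can escape every experiment. We show that selection on recorded variables cannot. For finite variables with positive distributions, we characterize exactly the soft interventions for which invariance forces independence of the noises, without faithfulness or genericity. Given a causal order, single-target experiments recover the finest independent partition of the noises. A further observable condition decides whether invariant conditionals must also hold in the general population. On arbitrary state spaces, a discrepancy $\delta$ between observation and experiment bounds the total correlation of the noises by $\delta\log(e/(\alpha\delta))$, where $\alpha$ is the enrolled fraction. This bound is sharp up to a constant. In particular, single-world independence implies cross-world independence in discrete selected populations.

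## 1 Introduction

Experiments are usually run on subjects who have already passed a screen. Dai et al. (2025) showed that this order of events breaks the standard graphical model of interventions. In their *interventional twin graph*, a variable that descends from a target and is an ancestor of selection becomes a *pseudo-target*: its conditional distribution can change although its mechanism does not.

A graph says where such changes can occur. To learn from their absence, Dai et al. assume faithfulness, which rules out cancellations. The usual defense of faithfulness is that cancellations have measure zero (Meek, 1995). This does not describe the exceptions, and it gives no guarantee when invariance is only approximate (Uhler et al., 2013).

One might expect the assumption to be unavoidable. A selected population can be represented as a confounded one (Chen et al., 2024), and some noise dependence is invisible to all experiments (Robins and Richardson, 2010). We therefore ask: **can selection make the noises dependent while every experiment looks as if they were independent?** To our knowledge this question has not been posed. The answer is no.

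**Contributions:** We explain why selection differs from confounding in this respect (§2). We give exact criteria for the interventions and designs that certify independence, identify the independent noise blocks, and determine when the conclusions extend to the general population (§3). We then prove sharp stability bounds and give a procedure that needs a single experimental arm (§4, §5). None of the results has an exceptional set of parameters. Proofs are in Appendix A, and related work is in Appendix B.

## 2 Motivation

### 2.1 Revisiting Intervention after Selection

We use the model of Dai et al. (2025). Let $\mathcal G$ be a DAG on $[D]$, numbered in a causal order. The baseline variables are
$$X_j^*=f_j(X^*_{\mathrm{pa}(j)},\epsilon_j).$$
In the general population the noises have a product law $\mu=\bigotimes_j\mu_j$, and $X^*$ has law $p$. All spaces are standard Borel.

Selection variables have parents only in $[D]$ and have their own independent noises. Hence a subject is enrolled with probability $s(X^*)$, for an unknown function $s$ with values in $[0,1]$. Write $\alpha=E_\mu s(X^*)>0$. Among enrolled subjects the noises have law
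$$P(d\epsilon)=\alpha^{-1}s(X^*(\epsilon))\,\mu(d\epsilon), \tag{1}$$
and $X^*$ has law $q$. **Independence statements refer to $P$ unless stated otherwise.**

Experiment $k$ has targets $I^{(k)}$. For each target $i$, it replaces the mechanism by $X_i=f_i^{(k)}(X_{\mathrm{pa}(i)},\epsilon_i,\eta_i)$, where the $\eta_i$ are fresh independent noises. Subjects keep their $\epsilon$. The outcome has law $p^{(k)}$, with $I^{(0)}=\varnothing$ and $p^{(0)}=q$. We see only these laws, and never the same subject before and after an intervention.

### 2.2 How Dependence Can Hide

**Example 1 (Confounding can hide completely).** Let $U,V$ be independent fair bits, and put $\epsilon_1=U\oplus V$ and $\epsilon_2=(U,V)$. Let $X_1=\epsilon_1$. Let $X_2=U$ if $X_1=1$, and $X_2=V$ otherwise.

Each of $U,V$ is separately independent of $\epsilon_1$. So $X_2$ is a fair bit given $X_1$, both observationally and under every intervention on $X_1$. Yet switching $X_1$ changes $X_2$ for every subject with $\epsilon_1=1$ and for no other subject.

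**Example 2 (Selection can hide from a knockdown).** Keep these equations, but let $\epsilon_1,U,V$ be independent fair bits in the general population. Select with
$$s(1,1)=1,\qquad s(1,0)=1/3,\qquad s(0,\cdot)=2/3.$$
Then $U=1$ has probability $3/4$ given $X_1^*=1$ and $1/2$ given $X_1^*=0$, so the noises are dependent. The bit $V$ stays fair in both groups.

A partial knockdown, which moves a random share of subjects from $X_1=1$ to $X_1=0$, leaves the law of $X_2$ given $X_1$ unchanged. Randomizing $X_1$ does not: the probability of $X_2=1$ given $X_1=1$ falls from $3/4$ to $5/8$.

### 2.3 Why Selection Is Different

In (1), the noise is reweighted only through the values it produces. Subjects whose baseline parents equal $a$ are selected on $f_j(a,\epsilon_j)$. Subjects at $b$ are selected on $f_j(b,\epsilon_j)$. If the two groups respond alike at both $a$ and $b$, they agree on everything that either group was selected on. We will see that their noise laws must then coincide. The knockdown in Example 2 makes only one of the two comparisons.

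## 3 What Exact Invariance Certifies

Except in the first statement of Lemma 1, this section assumes that each $X_j$ takes values in a finite set $\mathcal X_j$ and that $q(x)>0$ for every $x$. The noises remain arbitrary.

### 3.1 A Single Conditional

**Lemma 1 (How does selection act on one noise?).** On arbitrary state spaces, $\epsilon_j\perp\epsilon_{<j}\mid X^*_{<j}$. In the finite positive case, the law of $\epsilon_j$ given $X^*_{<j}=x$ has $\mu_j$-density
$$u_x(e)=g_x\big(f_j(x_{\mathrm{pa}(j)},e)\big),\qquad g_x(y)=\frac{q(y\mid x)}{p(y\mid x_{\mathrm{pa}(j)})}. \tag{2}$$

Call $C$ *admissible* for $j$ if $\mathrm{pa}(j)\subseteq C\subseteq[j-1]$ and $q(x_j\mid x_{<j})=q(x_j\mid x_C)$. The set $[j-1]$ is always admissible. For admissible $C$, both $g_x$ and $u_x$ depend only on $a=x_C$, and we write $g_a$ and $u_a$.

**Definition 1 (Move graph).** Fix a family of experiments that do not target $j$. Its *move graph* on $\mathcal X_C$ has an arrow $a\to b$ if the event $\{X_C^*=a,\ X_C=b\}$ has positive probability in some experiment of the family. The family is *invariant* if, in each of its experiments, $p^{(k)}(x_j\mid x_C)=q(x_j\mid x_C)$ wherever the left side is defined.

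**Theorem 1 (When does invariance force independence?).** Let $C$ be admissible for $j$.

1. If the family is invariant, then the densities $u_a$ coincide $\mu_j$-almost surely on every strongly connected component that no arrow enters from outside. If the move graph is strongly connected, invariance is equivalent to $\epsilon_j\perp\epsilon_{<j}$.
2. If the move graph is not strongly connected, there is a positive model on $[j]$ in which the family is invariant but $\epsilon_j\not\perp\epsilon_{<j}$. It has the same mechanisms, experiments and selected noise law on $[j-1]$. Its $X_j$ is binary, with admissible parent set $C$.

The new mechanisms need not be known or strong. What matters is only which moves they can make.

**Example 3 (Pest control).** Dai et al. consider shrubs $\to$ birds $\to$ pests, that is, $1\to2\to3$, with fields selected on $X_3$. Suppose $s(x_3)$ is strictly increasing, and the shrub experiments have a strongly connected move graph on bird counts. Here $C=\{2\}$ is admissible, and $u_a=s(f_3(a,\cdot))/Z_a$ for a normalizer $Z_a$.

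Invariance gives $u_a=u_b$ for all $a,b$. By positivity the essential supremum of $u_a$ is $(\max s)/Z_a$, so $Z_a=Z_b$. Hence $f_3(a,\epsilon_3)=f_3(b,\epsilon_3)$ almost surely. The converse is immediate. So the conditional of pests given birds changes *unless birds affect pests in no field at all*. Opposite effects in different fields cannot cancel.

### 3.2 The Independent Blocks of Noise

An experiment has *full support* if $\Pr(f_i^{(k)}(a,e,\eta_i)=y)>0$ for every target $i$ and all $a,e,y$. Examples include full-support additive noise modulo $|\mathcal X_i|$, and any intervention mixed with a little randomization. Such an experiment has positive $p^{(k)}$, since it may leave any subject unchanged.

**Definition 2 (Pseudo-target graph).** For each $i<D$, let $p^{(i)}$ come from a full-support experiment with the single target $i$. The undirected graph $\Gamma$ joins $i<j$ if $p^{(i)}(x_j\mid x_{<j})\ne q(x_j\mid x_{<j})$ for some $x$.

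**Theorem 2 (Identification of the noise blocks).** For every $B\subseteq[D]$,
$$\epsilon_B\perp\epsilon_{[D]\setminus B}\quad\Longleftrightarrow\quad\text{no edge of }\Gamma\text{ leaves }B.$$
Hence the connected components of $\Gamma$ are the finest partition of the noises into mutually independent blocks.

Constructing $\Gamma$ requires a causal order but not $\mathcal G$. Its components are the same for every causal order and every choice of full-support interventions.

### 3.3 Graphical Criteria for Certifying Designs

A design *cuts* the ordered pair $(i,j)$ if some experiment targets $i$ but not $j$. An experiment is *randomized* if it draws its targets independently from positive laws $\pi_i^{(k)}$, ignoring their parents and noises.

**Theorem 3 (Which designs certify independence?).**

1. *Known graph.* Suppose the experiments have full support and cut every edge $i\to j$ of $\mathcal G$. The noises are mutually independent if and only if
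$$p^{(k)}(x_j\mid x_{<j})=q(x_j\mid x_{\mathrm{pa}(j)})\quad\text{for all }k\ge0,\ j\notin I^{(k)}. \tag{3}$$
2. *Unknown graph and order.* Suppose the experiments are randomized and cut every ordered pair. The noises are mutually independent if and only if some DAG $\mathcal H$ and kernels $\kappa_j$ satisfy
$$p^{(k)}(x)=\prod_{i\in I^{(k)}}\pi_i^{(k)}(x_i)\prod_{j\notin I^{(k)}}\kappa_j(x_j\mid x_{\mathrm{pa}_{\mathcal H}(j)})\quad\text{for all }k\ge0. \tag{4}$$
3. *Both cut conditions are necessary.* If $(i,j)$ is not cut, then every DAG containing $i\to j$ carries a positive binary model with dependent noises whose randomized experiments satisfy (3) and (4).

Cutting every ordered pair means that the sets $\{k:i\in I^{(k)}\}$ are pairwise incomparable. By Sperner's theorem, the least number of experiments for part 2 is
$$\min\Big\{K:\binom K{\lfloor K/2\rfloor}\ge D\Big\}=\log_2D+O(\log\log D)$$
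(Spencer, 1970). If these few experiments fit *any* causal Bayesian network, the enrolled population has independent noises.

### 3.4 Reaching the General Population

Call a kernel $\kappa(y\mid a)$ *tied* if there are $\theta\in(0,1)$ and sets $A_a$ with $\kappa(A_a\mid a)=\theta$ for every $a$. For a binary variable, this means that all values $\kappa(1\mid a)$ lie in one set $\{\theta,1-\theta\}$. The kernel of a nonconstant root is always tied.

**Theorem 4 (When does invariance imply external validity?).** Suppose $\epsilon_j\perp\epsilon_{<j}$.

1. If $q(x_j\mid x_{\mathrm{pa}(j)})$ is not tied, then $\epsilon_j$ has law $\mu_j$ under $P$. In particular, $q(x_j\mid x_{\mathrm{pa}(j)})=p(x_j\mid x_{\mathrm{pa}(j)})$.
2. If it is tied and all noises are mutually independent, then some model with the same observational and hard-interventional laws violates this equality.

For instance, take a binary treatment and outcome, with arbitrary selection on both. Suppose the two risks among enrolled subjects are $0.2$ and $0.5$, both observationally and under randomization. Then they are $0.2$ and $0.5$ in the general population. No data on unenrolled subjects are used.

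## 4 Algorithm: Certification from Approximate Invariance

We now drop finiteness and positivity. For a partition $\mathcal B$ of $[D]$, let $P_{\mathcal B}$ be the product of the $P$-laws of the blocks $\epsilon_B$. We measure dependence by the total correlation
$$T_{\mathcal B}=\mathrm{KL}(P\,\|\,P_{\mathcal B}).$$

Let $r_{\mathcal B}$ be the law of $X^*(\epsilon)$ when $\epsilon\sim P_{\mathcal B}$. For discrete variables, experiments on enrolled subjects determine it:
$$r_{\mathcal B}(x)=\prod_{B\in\mathcal B}P\big(X_B=x_B\mid \mathrm{do}(x_{[D]\setminus B})\big).$$
For singleton blocks on any spaces, it is the composition of the kernels $P(dx_j\mid\mathrm{do}(x_{\mathrm{pa}(j)}))$.

Write $\mathrm{TV}$ for total variation distance, with values in $[0,1]$. Put
$$\psi_\alpha(\delta)=\delta\log\frac{e}{\alpha\delta},\qquad\psi_\alpha(0)=0.$$

**Theorem 5 (How much dependence can hide?).** Let $\delta=\mathrm{TV}(q,r_{\mathcal B})$.

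1. For every model and partition, $T_{\mathcal B}\le\psi_\alpha(\delta)$. In particular, the blocks are independent if and only if $q=r_{\mathcal B}$.
2. Suppose $\mathcal B$ consists of an ancestral set and its complement, and $p$ is supported on $N<\infty$ points. Then $\mathrm{TV}(P,P_{\mathcal B})\le(N-1)\delta$, whatever $\alpha$ is.

The first bound does not involve the graph, the dimension or the state spaces. To hide dependence $T$ behind a discrepancy $\delta$, a study must enroll at most a fraction $(e/\delta)e^{-T/\delta}$ of the population. By Pinsker's inequality, treating the blocks as independent changes the probability of *any* counterfactual event by at most $\sqrt{\psi_\alpha(\delta)/2}$.

**Corollary 1 (Single-world independence implies cross-world independence).** Let the variables be discrete. If the potential outcomes $f_j(x_{\mathrm{pa}(j)},\epsilon_j)$, $j\in[D]$, are mutually independent for each fixed $x$, then the noises are mutually independent.

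The hypothesis is the FFRCISTG assumption and the conclusion is the NPSEM-IE assumption. In general the second is strictly stronger (Robins and Richardson, 2010), as Example 1 shows. On populations of the form (1), they coincide.

Given a causal order and $D\ge2$, one experimental arm suffices for a guarantee of this kind. Its intervention is a sham, in that it would preserve $q$ if the noises were independent.

**Step 1. Observe.** Obtain $q$ from a control arm.

**Step 2. Redraw.** For each subject in a second arm, pick $i$ with probability $w_i=(D-i)/\binom D2$. Redraw $X_i$ from $q(\cdot\mid X_{<i})$ and let later variables respond. Let $\bar r$ be the pooled outcome law. The index $i$ need not be recorded.

**Step 3. Compare.** Compute $\bar\delta=\mathrm{TV}(q,\bar r)$.

**Theorem 6 (Soundness and completeness of the sham test).** The noises are mutually independent if and only if $\bar\delta=0$. Their total correlation is at most $\binom D2\psi_\alpha(\bar\delta)$.

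A lower bound on $\alpha$ is enough to use either theorem, since $\psi_\alpha$ decreases in $\alpha$.

## 5 Examples and Sharpness

Two exactly solvable models show that the bounds of Theorem 5 cannot be substantially improved. In both, $\mathcal B=\{\{1\},\{2\}\}$.

**Example 4 (Severe selection).** In the general population, let $X_1=\epsilon_1$ be a fair bit. Let $\epsilon_2\in\{1,\dots,2m\}$ have probabilities proportional to $3^{-\epsilon_2}$. Let $X_2$ be the member of $\{\epsilon_2-1,\epsilon_2\}$ whose parity is $X_1$. Select with $s(x)=3^{x_2-2m}$, so that $\alpha\ge3^{-2m}$ and $N=2m+1$.

Under $P$, the noise $\epsilon_2$ is uniform, and $\epsilon_1$ equals its parity with conditional probability $3/4$. Thus
$$T_{\mathcal B}=\tfrac34\log3-\log2\approx0.131,\qquad \mathrm{TV}(P,P_{\mathcal B})=\tfrac14.$$
Both $q$ and $r_{\mathcal B}$ give mass $1/(2m)$ to each of $X_2=1,\dots,2m-1$. They differ by $1/(8m)$ at each endpoint, so $\delta=1/(8m)$.

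Part 2 therefore holds **with equality**. Also $\psi_\alpha(\delta)\le\frac14\log3+o(1)$, so part 1 is attained within a factor $2.1$ as $m\to\infty$. Exponentially severe selection is thus sufficient, as well as necessary, to hide a constant amount of dependence.

**Example 5 (Mild selection).** Let $X_1=\epsilon_1$ and $X_2=\epsilon_2$ be independent, identically distributed bits, and select on $X_1=X_2$. Then $\alpha\ge1/2$. If both equal $1$ with selected probability $\theta$, then $T_{\mathcal B}\ge\theta\log(1/\theta)$ and $\delta=2\theta(1-\theta)$. As $\theta\to0$, we get $T_{\mathcal B}\ge(1/2-o(1))\psi_\alpha(\delta)$. So the term $\delta\log(1/\delta)$ is needed too.

## 6 Conclusion and Limitations

Selection before intervention can make noises dependent, but suitable experiments always reveal the dependence. Invariance therefore certifies independence, with a sharp error bound, and it can also certify external validity.

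The results rely on the model of Dai et al.: noises are independent in the general population, they persist through the experiment, and selection depends only on recorded variables. The last assumption is essential, since selecting three independent bits on $\epsilon_1=U\oplus V$ reproduces Example 1. Theorems 2 and 6 need a causal order. The results for general soft interventions need finite positive distributions. All statements concern population distributions, and we have not studied finite-sample performance.

## Appendix A: Proofs of Main Results

We write $f_j(x,e)$ for $f_j(x_{\mathrm{pa}(j)},e)$ whenever $x$ includes the parents of $j$.

### Proof of Lemma 1

The variables $X^*_{>j}$ are functions of $X^*_{\le j}$ and $\epsilon_{>j}$. Integrating $\epsilon_{>j}$ out of (1) therefore shows that $\epsilon_{\le j}$ has a density of the form
$$\alpha^{-1}s_j\big(X^*_{<j},f_j(X^*_{<j},\epsilon_j)\big),\qquad 0\le s_j\le1.$$
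Given $\epsilon_{<j}$, the $\mu_j$-density of $\epsilon_j$ is proportional to $s_j(x,f_j(x,\cdot))$, where $x=X^*_{<j}$. It depends on $\epsilon_{<j}$ only through $x$, which proves the first statement.

In the finite case, let $Z_x$ be its normalizer. Then $q(y\mid x)=p(y\mid x_{\mathrm{pa}(j)})s_j(x,y)/Z_x$, which gives (2). ∎

### Proof of Theorem 1

**Part 1.** Norms and inner products are in $L^2(\mu_j)$. Fix an experiment $k$ of the family and a value $b$ with $p^{(k)}(b)>0$. Let $R(a)$ be the probability of $X_C^*=a$ given $X_C=b$ in that experiment.

The pair $(X_C^*,X_C)$ is a function of $(\epsilon_{<j},\eta)$. So Lemma 1 gives
$$p^{(k)}(y\mid b)=\sum_aR(a)\int \mathbf 1\{f_j(b,e)=y\}\,u_a(e)\,\mu_j(de),$$
$$q(y\mid b)=\int \mathbf 1\{f_j(b,e)=y\}\,u_b(e)\,\mu_j(de).$$
By invariance these are equal. Multiplying by $g_b(y)$ and summing over $y$ gives $\sum_aR(a)\langle u_a,u_b\rangle=\|u_b\|^2$. Hence
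$$\sum_aR(a)\|u_a-u_b\|^2=\sum_aR(a)\|u_a\|^2-\|u_b\|^2. \tag{5}$$

Let $K$ be a strongly connected component that no arrow enters, and choose $b\in K$ maximizing $\|u_b\|$. In every experiment that reaches $b$, the law $R$ is supported in $K$, so the right side of (5) is at most zero. Thus $u_a=u_b$ for every arrow $a\to b$. Each such $a$ is again a maximizer. Following arrows backward reaches all of $K$, so the densities coincide on $K$.

If $K=\mathcal X_C$, the law of $\epsilon_j$ given $\epsilon_{<j}$ is constant, which is independence. Conversely, independence gives $p^{(k)}(y\mid b)=P(f_j(b,\epsilon_j)=y)=q(y\mid b)$.

**Part 2.** A finite digraph that is not strongly connected has a strongly connected component $K\ne\mathcal X_C$ that no arrow enters. Let $\epsilon_j=(U,V)$ be independent fair bits in the general population. Set $X_j=U$ when $X_C\in K$, and $X_j=V$ otherwise. Use the selection function
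$$\tfrac23\,s_{j-1}(x_{<j})\times\begin{cases}\tfrac12+x_j,&x_C\in K,\\ 1,&x_C\notin K.\end{cases}$$
The last factor averages to one over $\epsilon_j$. So the selected law of $\epsilon_{<j}$, and with it the move graph, is unchanged. Positivity and admissibility of $C$ hold by construction.

Given $\epsilon_{<j}$, the bit $V$ is fair. The bit $U$ equals $1$ with probability $3/4$ if $X_C^*\in K$, and $1/2$ otherwise. So the noises are dependent.

In any experiment of the family, a subject with $X_C\in K$ had $X_C^*\in K$, and has $X_j=1$ with probability $3/4$. A subject with $X_C\notin K$ has $X_j=V$. Both cases agree with $q$. ∎

### Proof of Theorem 2

**(⇒)** Take $i<j$ on opposite sides, say $j\in B$ and $i\notin B$. The event $\{X_{\le j}=x_{\le j}\}$ says that each mechanism $l\le j$, evaluated at $x$, returns $x_l$. Its probability factors into a term for $B$ and a term for the complement, both in experiment $i$ and in the control arm. Dividing by the same expression for $j-1$ gives, in both arms,
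$$P\big(f_j(x,\epsilon_j)=x_j\ \big|\ f_l(x,\epsilon_l)=x_l\text{ for all }l\in B,\ l<j\big).$$
So $i$ and $j$ are not adjacent in $\Gamma$.

**(⇐)** We prove $\epsilon_{B\cap[j]}\perp\epsilon_{[j]\setminus B}$ by induction on $j$. The case $j=1$ is trivial. By symmetry assume $j\in B$. Put $A=B\cap[j-1]$ and $O=[j-1]\setminus B$, so that $\epsilon_A\perp\epsilon_O$ by induction.

A subject's *type* is the tuple of functions $(f_l(\cdot,\epsilon_l))_{l\in A}$. It is a function of $\epsilon_A$ with finitely many values. For a type $\tau$ of positive probability, define
$$L_\tau=\{x\in\mathcal X_{<j}: x_l=\tau_l(x_{\mathrm{pa}(l)})\text{ for all }l\in A\}.$$
For each $x\in L_\tau$, independence gives
$$P(\text{type}=\tau,\ X^*_{<j}=x)=P(\text{type}=\tau)\,P\big(f_l(x,\epsilon_l)=x_l\ \forall l\in O\big)>0, \tag{6}$$
because the last probability is at least $q(x)$.

Consider the family of experiments with targets in $O$, with $C=[j-1]$. It is invariant, since no edge of $\Gamma$ joins $O$ to $j$. Its move graph has two properties.

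*Every arrow has both ends in some $L_\tau$.* These experiments leave the mechanisms in $A$ intact, so a subject's baseline and outcome both satisfy the equations of its type.

*Every $L_\tau$ is strongly connected.* Take $x\ne x'$ in $L_\tau$, and let $i$ be the first coordinate where they differ. Coordinates in $A$ are determined by earlier ones, so $i\in O$. By (6), subjects of type $\tau$ with baseline $x$ have positive probability. Experiment $i$ keeps their earlier coordinates and sets $X_i=x_i'$ with positive probability. So there is an arrow from $x$ to a point of $L_\tau$ that agrees with $x'$ through coordinate $i$. Repeating this reaches $x'$.

Consequently, no arrow joins distinct strongly connected components. By Theorem 1, $u_x$ is constant on each $L_\tau$. By Lemma 1, the law of $\epsilon_j$ given $\epsilon_{<j}$ then depends only on the type, so $\epsilon_j\perp\epsilon_O\mid\epsilon_A$. Together with $\epsilon_A\perp\epsilon_O$, this gives $(\epsilon_A,\epsilon_j)\perp\epsilon_O$ and completes the induction.

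Finally, each component of $\Gamma$ is independent of its complement, so the components are mutually independent. Every block of an independent partition is a union of components, so this partition is the finest. ∎

### Proof of Theorem 3

Mutual independence implies (3) and (4), with $\mathcal H=\mathcal G$, by the usual factorization. We prove the converses.

**Part 1.** Fix $j$ and let $C=\mathrm{pa}(j)$. Equation (3) with $k=0$ makes $C$ admissible. For $k>0$, it makes the family of experiments that do not target $j$ invariant.

Take $a\ne a'$ in $\mathcal X_C$, first differing at the parent $i$. Choose an experiment that cuts $(i,j)$, and consider a subject with $X_C^*=a$. With positive probability, all targets before $i$ keep their baseline values and $X_i=a_i'$. On that event all variables before $i$ are unchanged. So $a$ has an arrow to a point agreeing with $a'$ through $i$.

Repeating this shows that the move graph is strongly connected. Theorem 1 gives $\epsilon_j\perp\epsilon_{<j}$ for every $j$.

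**Part 2.** The kernels are positive because $q$ is. We show, for $m=D,\dots,1$, that $\kappa_1,\dots,\kappa_m$ do not depend on $x_{>m}$, and that $p^{(k)}(x_{\le m})$ is the product of the factors of (4) with index at most $m$. For $m=D$ this is (4).

Assume it for $m$. Fix $j<m$ and choose an experiment that cuts $(m,j)$. In the true model, $X_m$ is then independent of $X_{<m}$. Hence
$$\prod_{l\le m,\ l\notin I^{(k)}}\kappa_l$$
does not depend on $x_m$. For fixed target values, this product is a positive Bayesian network on $[m]\setminus I^{(k)}$. Such a network determines its kernels, since they are its conditionals. So $\kappa_j$ does not depend on $x_m$. As this holds for all $j<m$, summing over $x_m$ gives the claim for $m-1$.

It follows that $p^{(k)}(x_j\mid x_{<j})=\kappa_j=q(x_j\mid x_{<j})$ for $j\notin I^{(k)}$. Apply part 1 to the complete DAG in the true order.

**Part 3.** Let every variable except $X_j$ be an independent fair bit that ignores its parents. Let $\epsilon_j=(U,V)$ be independent fair bits, with $X_j=U$ if $X_i=1$ and $X_j=V$ otherwise. Select with probability $1$ if $X_j=1$, and $1/3$ otherwise.

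Under $q$ all variables are independent. Every experiment that targets $i$ also targets $j$. So each randomized experiment has a product law with unchanged non-target marginals, and (3) and (4) hold. But $P(U=1\mid X_i^*=1)=3/4$ and $P(U=1\mid X_i^*=0)=1/2$. ∎

### Proof of Theorem 4

Write $\kappa$ for $q(x_j\mid x_{\mathrm{pa}(j)})$. By independence, $\kappa(y\mid a)=P(f_j(a,\epsilon_j)=y)$.

**Part 1.** All $u_x$ equal one density $u$, which is positive and takes finitely many values. Suppose $u$ is not almost surely constant. Then some level set $\{u=c\}$ has $P$-probability $\theta\in(0,1)$. By (2), for every $x$ this set agrees almost surely with $\{f_j(x,\epsilon_j)\in g_x^{-1}(c)\}$. So $\kappa(g_x^{-1}(c)\mid x_{\mathrm{pa}(j)})=\theta$ for all $x$, and $\kappa$ is tied. This contradiction gives $u=1$.

**Part 2.** Let $\theta$ and $A_a$ witness the tie. We build a new general population. Each $l\ne j$ keeps its mechanism and takes the $P$-law of $\epsilon_l$ as its noise law.

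The noise of $j$ contains a bit $Z$ with mean $\theta'\in(0,1)\setminus\{\theta\}$. Given parents $a$, draw $X_j$ from $\kappa(\cdot\mid a)$ conditioned on $A_a$ if $Z=1$, and on its complement if $Z=0$. Take $s(x)$ proportional to $\theta/\theta'$ when $x_j\in A_{x_{\mathrm{pa}(j)}}$, and to $(1-\theta)/(1-\theta')$ otherwise.

Then $s(X^*)$ is a function of $Z$. Selection preserves independence and changes the mean of $Z$ to $\theta$. All selected kernels, and hence all observational and hard-interventional laws, match the original ones. In the new general population, however, $A_a$ has conditional probability $\theta'$. ∎

### Proofs of Theorem 5 and Corollary 1

**Lemma 2 (Continuity).** If $dq/dp\le1/\alpha$ and $r\ll p$, then
$$\mathrm{KL}(q\|p)-\mathrm{KL}(r\|p)\le\psi_\alpha(\mathrm{TV}(q,r)).$$

*Proof.* We may assume $\mathrm{KL}(r\|p)<\infty$. Put $v=dq/dp$, $w=dr/dp$ and $\delta=\mathrm{TV}(q,r)$. The left side equals $E_p\int_w^v\log t\,dt$.

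Where $v\ge w$, the integral is at most $(v-w)\log(1/\alpha)$. This region contributes at most $\delta\log(1/\alpha)$.

Put $z=(w-v)_+$. Where $w>v$, monotonicity of $-\log$ bounds the integral by $\int_0^z(-\log t)\,dt=z\log(e/z)$. This function is concave and vanishes at zero, and $E_pz=\delta$. By Jensen's inequality, this region contributes at most $\delta\log(e/\delta)$. ∎

**Theorem 5, part 1.** The density in (1) is a function of $X^*$, so
$$\mathrm{KL}(P\|\mu)=\mathrm{KL}(q\|p)\le\log(1/\alpha).$$
Since $\mu$ is a product across blocks,
$$\mathrm{KL}(P\|\mu)=T_{\mathcal B}+\mathrm{KL}(P_{\mathcal B}\|\mu).$$
Data processing under $\epsilon\mapsto X^*$ gives $\mathrm{KL}(P_{\mathcal B}\|\mu)\ge\mathrm{KL}(r_{\mathcal B}\|p)$. Therefore
$$T_{\mathcal B}\le\mathrm{KL}(q\|p)-\mathrm{KL}(r_{\mathcal B}\|p),$$
and Lemma 2 gives the bound. If $\delta=0$ then $P=P_{\mathcal B}$. The converse holds by the definition of $r_{\mathcal B}$.

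**Theorem 5, part 2.** Let $B$ be the ancestral block. As in Lemma 1, the density of $\epsilon_B$ has the form $b(X_B^*)$. Let $h$ be the density of the remaining noises. Put $a(x)=s(x)/(\alpha b(x_B))$, with $a=0$ where $b=0$. Then $P-P_{\mathcal B}$ has $\mu$-density
$$\Delta=b(X_B^*)\,\big(a(X^*)-h\big).$$
Let $J$ be an upper half-line. The difference $\mathbf 1_J(a)-\mathbf 1_J(h)$ never has the opposite sign to $\Delta$. Also $h$ has the same law under $P$ and $P_{\mathcal B}$. Hence
$$\int|\mathbf 1_J(a)-\mathbf 1_J(h)|\,|\Delta|\,d\mu=q(a\in J)-r_{\mathcal B}(a\in J)\le\delta. \tag{7}$$

Let $t_1<\dots<t_n$, with $n\le N$, be the values of $a$ on the support of $p$. Sum (7) over the $2n$ half-lines $[t_l,\infty)$ and $(t_l,\infty)$. Whenever $a\ne h$, at least one of them separates the two values. The half-lines $[t_1,\infty)$ and $(t_n,\infty)$ contribute zero, by the middle expression of (7). Thus $2\,\mathrm{TV}(P,P_{\mathcal B})=\int|\Delta|\,d\mu\le(2n-2)\delta$. ∎

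**Corollary 1.** The hypothesis gives $q(x)=\prod_jP(f_j(x,\epsilon_j)=x_j)=r_{\mathcal B}(x)$ for singleton blocks. Apply part 1. ∎

### Proof of Theorem 6

Let $r_i$ be the outcome law when $X_i$ is redrawn, and put $J_i=I(X_i^*;\epsilon_{>i}\mid X^*_{<i})$, a conditional mutual information under $P$.

Let $M_i$ and $Q_i$ be the laws of $(X^*_{\le i},\epsilon_{>i})$ under $\mu$ and $P$. Let $\tilde Q_i$ be the law of $(X_{\le i},\epsilon_{>i})$ after the redraw. It arises from $Q_i$ by making $X_i$ and $\epsilon_{>i}$ independent given $X_{<i}$, while keeping their conditional marginals. They are also conditionally independent under $M_i$, so the chain rule gives
$$\mathrm{KL}(Q_i\|M_i)=J_i+\mathrm{KL}(\tilde Q_i\|M_i).$$
The left side equals $\mathrm{KL}(q\|p)$, because $dQ_i/dM_i=s(X^*)/\alpha$. The structural equations map $\tilde Q_i$ to $r_i$ and $M_i$ to $p$. By data processing,
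$$J_i\le\mathrm{KL}(q\|p)-\mathrm{KL}(r_i\|p). \tag{8}$$

Let $T$ be the total correlation of all noises. By Lemma 1 and the chain rule,
$$T=\sum_jI(\epsilon_j;\epsilon_{<j})=\sum_jI(\epsilon_j;X^*_{<j})=\sum_{i<j}I(\epsilon_j;X_i^*\mid X^*_{<i})\le\sum_i(D-i)J_i.$$
Now use (8), convexity of relative entropy with $\bar r=\sum_iw_ir_i$, and Lemma 2:
$$T\le\binom D2\big[\mathrm{KL}(q\|p)-\mathrm{KL}(\bar r\|p)\big]\le\binom D2\psi_\alpha(\bar\delta).$$
So $\bar\delta=0$ implies independence. Conversely, independence gives $\tilde Q_i=Q_i$ for every $i$, and hence $\bar r=q$. ∎

## Appendix B: Related Work

**Selection before intervention.** The model and the pseudo-target phenomenon are due to Dai et al. (2025). Their Markov property derives invariances from the graph, and their algorithm reverses that implication by assuming faithfulness. Theorems 1–3 prove a converse at the level of the noises. Chen et al. (2024) start from a known model and represent its selected population by merging exogenous variables. Theorem 2 identifies the finest valid merging from data.

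**Detecting structural bias.** Kocaoglu et al. (2017) locate confounders by comparing observation with intervention under a faithfulness assumption, and they also use separating systems. Carey et al. (2025) and Hou et al. (2026) treat latent variables together with selection that follows the intervention. Nanavati et al. (2026) give generic signatures of confounding and selection under mechanism shifts. These works allow hidden variables, which we exclude. In return, our guarantees hold at every parameter value and come with explicit stability bounds. Faithfulness is known to be automatic in some special models, such as binary trees (Becker et al., 2000). Our results place no restriction on the graph.

**Factorization.** That independent blocks imply $q=r_{\mathcal B}$ is the factorization of Tian and Pearl (2002). Its converse fails for general confounded models, by Example 1. Theorem 5 proves the converse for selected populations.

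**Recovering the general population.** Existing approaches use graphical restrictions on selection (Bareinboim et al., 2014), generic algebraic identification (Evans and Didelez, 2015), or restricted distribution classes (Qiu et al., 2026). Theorem 4 uses observed invariance and leaves $s$ unrestricted. Its obstruction is a common function of the potential outcomes, in the sense of Gács and Körner (1973).

**Proof techniques.** Decomposing the relative entropy of a conditioned product measure is classical (Csiszár, 1984). Aminian et al. (2021) use a related identity to express dependence in a Gibbs posterior as a difference of expectations. Lemma 2 is a one-sided continuity bound in the style of Fannes (1973). The step after (5) is the standard maximum principle for finite Markov chains.
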